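# A SHORT PROOF OF A CORRECTED CONVERGENCE THEOREM FOR NONPARAMETRIC CLUSTERING OF LONGITUDINAL OUTCOMES

Claude

*Autonomous unpublished manuscript*

**Abstract:** We revisit the convergence theorem of Lv, Zhu, Zhu and Qu (2020) for spline curves clustered by a concave fusion penalty. We show that it is false as printed, and give a short proof of a corrected version using only second moments. We assume finitely many fixed smooth group curves, regular designs for each outcome, well-conditioned working covariances, and the original tuning conditions. The rate is proved in the weighted norm of the objective function. It holds for every global minimizer when the fusion parameter is below a threshold. Above the threshold, it holds for a local minimizer, provided that series lengths and group sizes are comparable. The original unweighted bound follows for these estimators when the weight matrices are uniformly positive definite, or when the fusion parameter is of larger order than the threshold.

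**Key words and phrases:** Basic inequality, local minimizer, minimax concave penalty, penalized spline, random effects.

## 1. Introduction

Longitudinal studies often record several outcomes per subject, and it is useful to find the subjects whose trajectories agree. Pairwise fusion does this by giving each subject its own spline coefficients and penalizing their differences. Zhu and Qu (2018) developed this approach for one outcome, using the minimax concave penalty (MCP) (Zhang (2010)). Lv et al. (2020) extended it to several outcomes linked by a random intercept. Their main result, Theorem 1, asserts that

$$
\|\hat{\mathbf f}-\mathbf f\|_N^2=O_p\Big(k^{-2r}+\frac{\lambda_1^2k^{2d}}{n_0^2}+\frac{k}{n_0}\Big).\tag{1.1}
$$

Here $k$ is the number of knots, $r$ is the smoothness of the curves, $\lambda_1$ and $d$ are the weight and order of the roughness penalty, and $n_0$ is the smallest number of observations on any of the $n$ subjects.

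Lv et al. (2020) precede this theorem by two rate lemmas, of the kind found in Claeskens, Krivobokova and Opsomer (2009). Liu et al. (2021) state a related subject-wise rate under mixing and fourth-moment conditions. In a parametric model with sub-Gaussian errors, Ma and Huang (2017) show that the oracle estimator is a local minimizer. However, Stokell, Shah and Tibshirani (2021) point out that such local results need not carry over to global minimizers. In addition, a subject's curve is confounded with its intercept unless a normalization is imposed (Vogt and Linton (2020)).

Our purpose is a simple proof of (1.1). Both difficulties just mentioned lead to counterexamples, so **the printed statement cannot be proved at its literal strength**. We prove a corrected statement, at the same rate, that covers the whole admissible range of the fusion parameter $\lambda_3$.

The proof starts from one second-moment calculation. When $n\lambda_3^2/n_0$ is small, a single inequality for a pair of subjects finishes the argument, and no oracle estimator is needed. Otherwise, for comparable series lengths and group sizes, we write down a local minimizer explicitly. Only textbook properties of B-splines are quoted. We use no penalized-spline asymptotics, no exponential bounds on the errors, and no lemma of Lv et al. (2020). Their proofs are in an online supplement that we have not examined, and our objections concern the printed statement.

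Several ingredients are known. Absorbing a concave penalty into the curvature of the loss is familiar from Loh and Wainwright (2015), and Huang and Su (2021) obtain penalized-spline rates by convexity. Our local minimizer modifies the oracle construction of Ma and Huang (2017). The pairwise identity used to verify it comes from convex clustering (Panahi et al. (2017); Sun, Toh and Yuan (2021)).

Sections 2 and 3 describe the model and the estimators. Section 4 states the corrected theorem, Section 5 gives the counterexamples, and Section 6 concludes. All proofs are in the Supplementary Material appended below.

## 2. Model Framework

For subject $i\le n$, outcome $m\le M$, and occasion $j\le n_{im}$, we observe

$$
y_{ijm}=f_{im}(x_{ijm})+b_i+\varepsilon_{ijm},\qquad x_{ijm}\in[0,1].
$$

Put $n_i=\sum_m n_{im}$, $n_0=\min_i n_i$, and $N=\sum_i n_i$. Stacking the observations of subject $i$ gives $y_i=\mathbf f_i+e_i$, where $e_i=b_i\mathbf 1+\varepsilon_i$ and $\mathbf 1$ denotes a vector of ones. The $e_i$ are independent, with mean zero and covariance $V_i=\sigma_b^2\mathbf 1\mathbf 1^T+\Sigma_i^0$. The diagonal entries of $\Sigma_i^0=\mathrm{cov}(\varepsilon_i)$ equal a constant $\sigma_\varepsilon^2$.

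The subjects form groups $\mathcal G_1,\dots,\mathcal G_G$, with $G\ge2$, and the tuple $f_i=(f_{i1},\dots,f_{iM})$ depends only on the group of $i$. The numbers $M$ and $G$, and the group curves, do not vary with $n$.

Outcome $m$ is fitted by B-splines of fixed order $r_m$ with $k_m$ interior knots, and $k=\min_m k_m$. Subject $i$ has a block-diagonal design matrix $B_i$ and a coefficient vector $\beta_i\in\mathbb R^p$, where $p=\sum_m(k_m+r_m)$. The fitted vector is $\hat{\mathbf f}_i=B_i\hat\beta_i$.

Dropping the index $i$ denotes stacked vectors or block-diagonal matrices. We write $\|\cdot\|$ for the Euclidean norm, $\|u\|_A^2=u^TAu$ for a matrix $A$, and $\|u\|_N^2=\|u\|^2/N$.

## 3. Methodology

### 3.1. The profiled objective function

Let $\Sigma_i$ be a working covariance matrix. We treat $\Sigma_i$, the design, and the tuning parameters as nonrandom. Let $v^TDv$ be the sum of the squared $d$th differences of $v\in\mathbb R^p$ within outcomes, for a fixed $d\ge1$. Then $D\mathbf 1=0$ and $\|D\|\le4^d$.

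For a fixed $\gamma>0$, the MCP is $\rho(t)=\int_0^t(\lambda_3-x/\gamma)_+\,dx$. It is nondecreasing and $\lambda_3$-Lipschitz, and

$$
\rho(0)=0,\qquad \rho(t)\ge\frac{\lambda_3t}{2}\ \ (t\le\gamma\lambda_3),\qquad \rho(t)=\frac{\gamma\lambda_3^2}{2}\ \ (t\ge\gamma\lambda_3).\tag{3.1}
$$

With $P(\beta)=\sum_{i<j}\rho(\|\beta_i-\beta_j\|)$, the objective function of Lv et al. (2020) is

$$
H(\beta,b)=\frac12\sum_i\Big\{\|y_i-B_i\beta_i-b_i\mathbf 1\|_{\Sigma_i^{-1}}^2+\lambda_1\beta_i^TD\beta_i+\lambda_2b_i^2\Big\}+P(\beta).
$$

The matrix $W_i=(\Sigma_i+\lambda_2^{-1}\mathbf 1\mathbf 1^T)^{-1}$ satisfies

$$
\|u\|_{W_i}^2=\min_t\big\{\|u-t\mathbf 1\|_{\Sigma_i^{-1}}^2+\lambda_2t^2\big\}.\tag{3.2}
$$

Minimizing $H$ over $b$ therefore leaves

$$
L(\beta)=\sum_iQ_i(\beta_i)+P(\beta),\qquad Q_i(v)=\frac12\|y_i-B_iv\|_{W_i}^2+\frac{\lambda_1}{2}v^TDv.
$$

The minimizing $b$ is affine in $\beta$, so local and global minimizers of $L$ correspond to those of $H$. If $K_i=B_i^TW_iB_i+\lambda_1D$ and $\tilde\beta_i=K_i^{-1}B_i^TW_iy_i$, then $Q_i(v)=\frac12\|v-\tilde\beta_i\|_{K_i}^2$ up to an additive constant.

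### 3.2. A trimmed oracle

For large $\lambda_3$, we set aside the subjects whose noise is too large for the penalty to hold them in their group. Define

$$
\xi_i=B_i^TW_ie_i,\qquad \tau=\frac{\lambda_3}{9}\min_g|\mathcal G_g|,\qquad S=\{i:\|\xi_i\|>\tau\},\qquad \mathcal C_g=\mathcal G_g\setminus S.
$$

The *trimmed oracle* gives every subject in $\mathcal C_g$ the vector $\hat\alpha_g=\arg\min_v\sum_{i\in\mathcal C_g}Q_i(v)$. On $S$, it is a global minimizer of the objective $L$ formed from the subjects in $S$ alone. When $S$ is empty, it is the usual oracle estimator. Like that estimator, it is a theoretical device.

## 4. Asymptotic Properties

Limits are taken as $n\to\infty$. The constants in $\lesssim$, $\gtrsim$, and $\asymp$ do not depend on $n$ or on the subject. We use the five conditions of Lv et al. (2020) in the following precise form.

**A1.** Each $f_{im}$ belongs to $C^r[0,1]$, where $1\le r\le\min_m r_m$.

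**A2.** The knots have bounded mesh ratio, and $k_m\asymp k$.

**A3.** The empirical distribution functions $F_{im}$ of $\{x_{ijm}\}_j$ satisfy $\max_{i,m}\sup_x|F_{im}(x)-F(x)|=o(1/k)$, where $F$ has a density on $[0,1]$ bounded away from zero and infinity.

**A4.** For each $g$, $\sum_{i\in\mathcal G_g}n_i\asymp N$.

**A5.** For all $i$, $\lambda_{\max}(W_iV_i)\le C_2$.

Condition A3 reads the original design condition in the sense of Zhou, Shen and Wolfe (1998). It covers equally spaced points. For independent draws from $F$, it holds in probability when $k^2\log n=o(n_0)$, by the Dvoretzky–Kiefer–Wolfowitz inequality. Condition A4 is printed with $O(N)$, which is vacuous, and we read it as an exact order.

We also use two conditions that are not in the original list.

**B1.** The eigenvalues of the $\Sigma_i$ are bounded away from zero and infinity, and $n_{im}\gtrsim n_0$.

**B2.** The series lengths are comparable: $\max_i n_i\lesssim n_0$.

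The tuning conditions are

$$
k\to\infty,\qquad k=o(n_0),\qquad \lambda_1k^{2d}=o(n_0),\qquad 0<\gamma\lambda_3\le c\,d_f,\tag{4.1}
$$

where $c$ is a constant and $d_f$ is the smallest gap between the curves of different groups. The first two are implied by the hypotheses of Lemma 1 of Lv et al. (2020), and the last two are those of their Theorem 1. From the last one we use only that $\lambda_3\lesssim1$ and that different groups have different curves.

We treat two settings together.

**(R)** The variance $\sigma_b^2$ is a fixed positive number, as in Lv et al. (2020).

**(F)** The weights satisfy $\lambda_{\min}(W_i)\gtrsim1$.

Under A5, setting (F) forces $\sigma_b^2\lesssim1/n_0$. It includes the model without random effects, where $\sigma_b^2=0$, $\lambda_2=\infty$, and $W_i=\Sigma_i^{-1}$.

Put

$$
R_n=k^{-2r}+\frac{\lambda_1^2k^2}{n_0^2}+\frac{k}{n_0}.
$$

Then $R_n\to0$, and $R_n$ is at most the rate in (1.1). Let $\beta_i^*$ be the coefficient vector of a spline approximation to $f_i$ with uniform error $O(k^{-r})$, chosen to be the same within each group.

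**Lemma 1.** *Assume A1–A3, A5, B1, (4.1), and either (R) or (F). Then $E\|\tilde\beta-\beta^*\|_K^2\lesssim NR_n$.*

**Theorem 1.** *Under the assumptions of Lemma 1, there is a constant $c_0>0$ for which the following hold.*

*(a) If $n\lambda_3^2\le c_0n_0$, then every global minimizer of $L$ satisfies*

$$
N^{-1}\|\hat{\mathbf f}-\mathbf f\|_W^2=O_p(R_n).\tag{4.2}
$$

*(b) If $n\lambda_3^2>c_0n_0$, and A4 and B2 hold, then the trimmed oracle satisfies (4.2) and is a local minimizer of $L$ with probability tending to one.*

*(c) Under (F), the estimators in (a) and (b) satisfy $\|\hat{\mathbf f}-\mathbf f\|_N^2=O_p(R_n)$, and hence (1.1). Under (R), the same is true of the estimator in (b) if $n\lambda_3^2/n_0\to\infty$.*

**Remark 1.** By (3.2) and B1, the bound (4.2) implies

$$
N^{-1}\sum_i\min_t\|\hat{\mathbf f}_i-\mathbf f_i-t\mathbf 1\|^2=O_p(R_n).
$$

Thus the weighted norm gives up at most one additive constant per subject. Part (c) recovers these constants too. For example, it applies under A4 and B2 when $\lambda_3$ is fixed and $n/n_0\to\infty$.

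**Corollary 1.** *Under the conditions of Theorem 1(b), suppose that $n\lambda_3^2/n_0\to\infty$. Then, with probability tending to one, the oracle estimator is a local minimizer of $L$ whose clusters are exactly $\mathcal G_1,\dots,\mathcal G_G$.*

## 5. Counterexamples

### 5.1. The random intercept

Take $M=1$ and two groups, of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$, with curves $0$ and $1+x$. Use equally spaced knots, with $k\to\infty$, and observe every subject at $n_0=k^5$ equally spaced points. Let all $b_i$ and $\varepsilon_{ij1}$ be independent standard normal variables. Set $\Sigma_i=I$, $\lambda_1=\lambda_2=1$, $d=1$, $r=r_1=2$, and $0<\gamma\lambda_3\le1$.

Here $W_iV_i=I$. Conditions A1–A5, B1, B2, (R), and (4.1) all hold, and $k^4=o(n_0)$. The claim (1.1) becomes $\|\hat{\mathbf f}-\mathbf f\|_N^2=O_p(k^{-4})$.

**Proposition 1.** *In this example, every local minimizer of $L$ has the following properties.*

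*(i) For every $\lambda_3$, $\|\hat{\mathbf f}-\mathbf f\|_N^2\ge\bar e^{\,2}$, where $\bar e$ is normal with mean zero and variance $1/n+1/N$. Hence (1.1) fails when $k=n$.*

*(ii) If $n\lambda_3\sqrt k\to0$, then $\|\hat{\mathbf f}-\mathbf f\|_N^2\ge1+o_p(1)$. Hence (1.1) fails whatever the relative sizes of $n$ and $n_0$.*

### 5.2. The global minimizer

The next result shows that the order of the threshold in Theorem 1(a) is sharp, even without random effects.

**Proposition 2.** *Under the conditions of Corollary 1, suppose that $f_i-f_j$ is not of the form $(t,\dots,t)$, with $t$ constant, for some pair of groups. Then there is an $\epsilon>0$ such that, with probability tending to one, every global minimizer has $N^{-1}\|\hat{\mathbf f}-\mathbf f\|_W^2>\epsilon$. In particular, both (4.2) and (1.1) fail.*

## 6. Conclusion

Under the conditions of Section 4, the ratio $n\lambda_3^2/n_0$ determines how the rate is attained. When it is small, the curvature of the loss outweighs anything the penalty can gain by joining different groups. When it diverges, global minimizers can be inconsistent, but a local minimizer attains (1.1) if A4 and B2 hold.

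We have not shown that B1 and B2 are necessary. Under (R), we have not determined exactly when (1.1) holds for bounded $n\lambda_3^2/n_0$. Finally, Theorem 1(b) is an existence result, and says nothing about which local minimizer an algorithm will reach.

## Supplementary Material

### S1. Preliminaries and proof of Lemma 1

We quote three facts, valid under A1 and A2 (de Boor (2001), Chapters IX–XII; DeVore and Lorentz (1993), Chapter 5).

- B-splines are nonnegative, are supported on at most $r_m$ knot intervals, and sum to one. Thus $B_i\mathbf 1=\mathbf 1$.
- A spline with coefficient vector $v$ has squared $L_2$-norm of exact order $\|v\|^2/k$.
- A function in $C^r[0,1]$ is uniformly within $O(k^{-r})$ of a spline.

In particular, $\beta_i^*$ exists and $\|\beta_i^*\|\lesssim\sqrt k$. Throughout, $n$ is sufficiently large.

A product of two B-splines has uniformly bounded total variation. By A3 and integration by parts, each entry of the empirical Gram matrix of a series is within $o(1/k)$ of its value under $F$. Both matrices have bounded bandwidth, so they differ by $o(1/k)$ in operator norm. The second fact and B1 then give

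$$
\frac{n_0}{k}\|v\|^2\lesssim\|B_iv\|^2\lesssim\frac{n_i}{k}\|v\|^2.\tag{S.1}
$$

Hence each $K_i$ is positive definite, and all the minimizers in Section 3 exist.

Define $\|v\|_\circ=\min_t\|v-t\mathbf 1\|$ under (R), and $\|v\|_\circ=\|v\|$ under (F). By (3.2), B1, and (S.1), in either setting,

$$
\|W_i\|\lesssim1,\qquad \frac{n_0}{k}\|v\|_\circ^2\lesssim\|B_iv\|_{W_i}^2\le\|v\|_{K_i}^2.\tag{S.2}
$$

Condition A5 says that $W_iV_iW_i\preceq C_2W_i$. Therefore,

$$
\mathrm{cov}(\xi_i)\preceq C_2B_i^TW_iB_i\preceq C_2K_i,\qquad \sigma_b^2\,\mathbf 1^TW_i\mathbf 1\le C_2.\tag{S.3}
$$

**Proof of Lemma 1.** We have

$$
K_i(\tilde\beta_i-\beta_i^*)=\xi_i+B_i^TW_i(\mathbf f_i-B_i\beta_i^*)-\lambda_1D\beta_i^*.
$$

It suffices to bound the squared $K_i^{-1}$-norm of each term on the right. For the first, its expectation is at most $C_2p$, by (S.3). For the second, it is at most $\|\mathbf f_i-B_i\beta_i^*\|_{W_i}^2\lesssim n_ik^{-2r}$. For the third, it is $O(\lambda_1^2k^2/n_0)$, because $D\mathbf 1=0$ and (S.2) give

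$$
|v^TD\beta_i^*|\lesssim\sqrt k\,\|v\|_\circ\lesssim kn_0^{-1/2}\|v\|_{K_i}\quad\text{for all }v.
$$

Sum over $i$ and use $n\le N/n_0$. ∎

Since $\|\hat{\mathbf f}-\mathbf f\|_W\le\|\hat\beta-\beta^*\|_K+O(\sqrt N k^{-r})$, the bound (4.2) will follow from

$$
\|\hat\beta-\beta^*\|_K^2=O_p(NR_n).\tag{S.4}
$$

### S2. Proof of Theorem 1(a)

We first choose a point of comparison. Let $a_i=f_{i1}(0)$ under (R), and $a_i=0$ under (F). Let $\beta_i^\circ$ be the coefficients of an $O(k^{-r})$ spline approximation to $f_i-a_i$, with equal tuples receiving equal coefficients. We may take $\beta_i^*=\beta_i^\circ+a_i\mathbf 1$. By (S.3),

$$
\|\beta^*-\beta^\circ\|_K^2=\sum_ia_i^2\,\mathbf 1^TW_i\mathbf 1\lesssim n\le NR_n.\tag{S.5}
$$

If $f_i-a_i\ne f_j-a_j$, the difference of these tuples has positive $L_2$-norm. Under (R), it also has positive $L_2$-distance from the constant tuples $(t,\dots,t)$, because its first component vanishes at zero. There are finitely many group curves, so the spline facts give a number $\Delta\asymp\sqrt k$ such that

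$$
\|\beta_i^\circ-\beta_j^\circ\|_\circ\ge\Delta\ \text{ if }f_i-a_i\ne f_j-a_j,\qquad \|\beta_i^*-\beta_j^*\|\ge\Delta\ \text{ if }f_i\ne f_j.\tag{S.6}
$$

By (4.1), $\gamma\lambda_3\le\Delta/2$.

Let $\hat\beta$ be a global minimizer, and put $\delta=\hat\beta-\beta^\circ$. The key inequality is

$$
\rho(\|\beta_i^\circ-\beta_j^\circ\|)-\rho(\|\hat\beta_i-\hat\beta_j\|)\le\frac{4\gamma\lambda_3^2}{\Delta^2}\big(\|\delta_i\|_\circ^2+\|\delta_j\|_\circ^2\big).\tag{S.7}
$$

Indeed, the left side is at most $\gamma\lambda_3^2/2$. It is positive only if $\beta_i^\circ\ne\beta_j^\circ$ and $\|\hat\beta_i-\hat\beta_j\|<\gamma\lambda_3$. In that case, (S.6) gives $\|\delta_i\|_\circ+\|\delta_j\|_\circ\ge\Delta/2$, so the right side is at least $\gamma\lambda_3^2/2$.

Summing (S.7) over pairs and applying (S.2), we obtain a constant $C$ such that

$$
P(\beta^\circ)-P(\hat\beta)\le C\,\frac{n\lambda_3^2}{n_0}\,\|\delta\|_K^2.
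$$

Take $c_0=1/(4C)$. Then

$$
0\ge L(\hat\beta)-L(\beta^\circ)\ge\tfrac12\|\delta\|_K^2-\|\delta\|_K\|\tilde\beta-\beta^\circ\|_K-\tfrac14\|\delta\|_K^2.
$$

Thus $\|\delta\|_K\le4\|\tilde\beta-\beta^\circ\|_K$. Lemma 1 and (S.5) now give (S.4). ∎

### S3. Proofs of Theorem 1(b), (c) and Corollary 1

Let $\hat\beta$ be the trimmed oracle, and let $\alpha_g^*$ be the value of $\beta_i^*$ on $\mathcal G_g$. By A4 and B2, $|\mathcal G_g|\asymp n$ and $N\asymp nn_0$. Since $\lambda_3\lesssim1$ and $n\lambda_3^2>c_0n_0$, we have $n_0\lesssim\tau\asymp n\lambda_3\lesssim n$.

By (S.1)–(S.3), $E\|\xi_i\|^2\lesssim n_0$. Markov's inequality gives

$$
E|S|\lesssim\frac{n_0}{n\lambda_3^2}\lesssim1.\tag{S.8}
$$

With probability tending to one, therefore, $\lambda_3|S|<\tau/2$ and $\lambda_3|\mathcal C_g|\ge8\tau$ for all $g$. We work on this event.

**Step 1: the rate.** Compare $\hat\beta$ with $\beta^*$ on each $\mathcal C_g$, and with $\tilde\beta$ on $S$. Its definition gives

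$$
\|\hat\beta-\tilde\beta\|_K^2\le\|\beta^*-\tilde\beta\|_K^2+\gamma\lambda_3^2|S|^2.
$$

Lemma 1 and (S.8) yield (S.4), and hence (4.2).

**Step 2: the centers.** We show that

$$
\|\hat\alpha_g-\alpha_g^*\|^2=O_p(kR_n).\tag{S.9}
$$

Write $\hat\alpha_g-\alpha_g^*=v+t\mathbf 1$, with $\|v\|=\|\hat\alpha_g-\alpha_g^*\|_\circ$. By (S.2) and (S.4), $\|v\|^2=O_p(kR_n)$. Under (F), we take $t=0$, and (S.9) follows.

Under (R), put $w_i=(n_0^{-1}+\lambda_2^{-1})W_i\mathbf 1$. The identity $W_i\mathbf 1=\lambda_2\Sigma_i^{-1}\mathbf 1/(\lambda_2+\mathbf 1^T\Sigma_i^{-1}\mathbf 1)$ shows that $w_i^T\mathbf 1\asymp1$ and $\|w_i\|^2\lesssim1/n_0$. The normal equation for $\hat\alpha_g$ in the direction $\mathbf 1$ is

$$
t\sum_{i\in\mathcal C_g}w_i^T\mathbf 1=\sum_{i\in\mathcal C_g}w_i^T\{\mathbf f_i-B_i(\alpha_g^*+v)\}+\sum_{i\in\mathcal C_g}\zeta_i,\qquad \zeta_i=w_i^Te_i.
$$

The first sum on the right is $O\{n(k^{-r}+\|v\|/\sqrt k)\}=O_p(n\sqrt{R_n})$. The $\zeta_i$ are independent and centered, with $E\zeta_i^2\le\|w_i\|^2E\|e_i\|^2\lesssim1$. Hence

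$$
\Big|\sum_{i\in\mathcal C_g}\zeta_i\Big|\le\Big|\sum_{i\in\mathcal G_g}\zeta_i\Big|+\Big(|S|\sum_i\zeta_i^2\Big)^{1/2}=O_p(\sqrt n).
$$

Thus $t^2=O_p(R_n+1/n)=O_p(R_n)$, because $n\gtrsim n_0$. This proves (S.9).

**Step 3: separation.** By (S.6) and (S.9), two further statements hold with probability tending to one. First, the centers $\hat\alpha_g$ are more than $\gamma\lambda_3$ apart. Second, their closed $\gamma\lambda_3$-neighborhoods lie in $U=\{u:\|u\|\le C_3\sqrt k\}$, for a suitable constant $C_3$.

Uniformly in $i$ and $u\in U$,

$$
\|\nabla Q_i(u)+\xi_i\|=\|B_i^TW_i(B_iu-\mathbf f_i)+\lambda_1Du\|\lesssim\frac{n_0}{\sqrt k}+\lambda_1\sqrt k=o(\tau).\tag{S.10}
$$

For $i\in S$, this gives $\|\nabla Q_i\|>\tau/2$ on $U$. On the other hand, minimality on $S$ and the Lipschitz property of $\rho$ give $\|\nabla Q_i(\hat\beta_i)\|\le\lambda_3|S|<\tau/2$. Hence $\hat\beta_i\notin U$.

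Subjects in different blocks among $\mathcal C_1,\dots,\mathcal C_G,S$ are therefore more than $\gamma\lambda_3$ apart. By (3.1), all penalty terms between blocks are constant near $\hat\beta$.

**Step 4: minimality within blocks.** The block $S$ is at a minimum by construction. On $\mathcal C_g$, put $u_i=\nabla Q_i(\hat\alpha_g)$. Then $\sum_iu_i=0$, and $\|u_i\|\le2\tau$ by (S.10). With all indices in $\mathcal C_g$, convexity gives

$$
\sum_i\{Q_i(\beta_i)-Q_i(\hat\alpha_g)\}\ge\sum_iu_i^T\beta_i=\frac1{|\mathcal C_g|}\sum_{i<j}(u_i-u_j)^T(\beta_i-\beta_j)\ge-\frac{\lambda_3}{2}\sum_{i<j}\|\beta_i-\beta_j\|.
$$

Near $\hat\beta$, (3.1) shows that the penalty within $\mathcal C_g$ offsets the last expression. That penalty is zero at $\hat\beta$, so $\hat\beta$ is a local minimizer. This proves (b).

Under (F), part (c) is immediate from (4.2). If $n\lambda_3^2/n_0\to\infty$, then (S.8) shows that $S$ is empty with probability tending to one. On this event, (S.1) and (S.9) give

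$$
\|\hat{\mathbf f}-\mathbf f\|_N^2\lesssim k^{-1}\max_g\|\hat\alpha_g-\alpha_g^*\|^2+k^{-2r}=O_p(R_n),
$$

which completes (c). On the same event, $\hat\beta$ is the oracle estimator, so Steps 3 and 4 prove Corollary 1. ∎

### S4. Proofs of Propositions 1 and 2

**Proof of Proposition 1.** Let $\mu_i$ and $\bar e_i$ be the averages of the entries of $\hat{\mathbf f}_i-\mathbf f_i$ and $e_i$, and put $\bar e=n^{-1}\sum_i\bar e_i$. Then $\|\hat{\mathbf f}-\mathbf f\|_N^2\ge n^{-1}\sum_i\mu_i^2$. Since $W_i\mathbf 1=\mathbf 1/(n_0+1)$,

$$
\mathbf 1^T\nabla Q_i(\hat\beta_i)=\frac{n_0}{n_0+1}(\mu_i-\bar e_i).
$$

Adding $t\mathbf 1$ to every $\beta_i$ leaves $P$ unchanged. At a local minimizer, therefore, $n^{-1}\sum_i\mu_i=\bar e$, which gives (i).

Adding $t\mathbf 1$ to a single $\beta_i$ changes $P$ by at most $n\lambda_3\sqrt p\,|t|$. Thus $\max_i|\mu_i-\bar e_i|\le2n\lambda_3\sqrt p$. Since $n^{-1}\sum_i\bar e_i^{\,2}\to1$ in probability, (ii) follows. ∎

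**Proof of Proposition 2.** Every global minimizer satisfies

$$
P(\hat\beta)\le L(0)=O_p(nn_0)=o_p(n^2\lambda_3^2).
$$

Suppose that $\|\hat{\mathbf f}-\mathbf f\|_W^2\le\epsilon N$. By (S.2), $\sum_i\|\hat\beta_i-\beta_i^*\|_\circ^2\lesssim(\epsilon+k^{-2r})nk$. For a sufficiently small fixed $\epsilon$, at least half of each group then has $\|\hat\beta_i-\beta_i^*\|_\circ\le\Delta/4$.

For the two groups in the statement, (S.6) gives $\|\beta_i^*-\beta_j^*\|_\circ=\|\beta_i^\circ-\beta_j^\circ\|_\circ\ge\Delta$. Hence a fixed positive fraction of all pairs have $\|\hat\beta_i-\hat\beta_j\|\ge\Delta/2\ge\gamma\lambda_3$, so $P(\hat\beta)\gtrsim n^2\lambda_3^2$. By the first display, this has probability tending to zero. The failure of (1.1) follows because $\|W_i\|\lesssim1$ and the rate in (1.1) tends to zero. ∎
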